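# When Is Reward Decomposition Safe? A Sharp Threshold for Q-Learning with Separate Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed reward Q-learning (drQ) learns one Q-function per reward type, so that decisions can be explained as trade-offs among the types. Its convergence guarantee assumes that all types share a step size. We determine when this assumption can be dropped in the table-based setting. The answer depends on the *conflict* $\rho$ of the decomposition, which compares the reasons against an optimal action with the margin by which it wins.

For every $\rho$ and every profile of relative learning rates we find a critical discount $\gamma^*$. Below it, drQ converges on every MDP with conflict at most $\rho$, under the standard conditions and any order of updates. Above it, there is such an MDP and an order of updates under which the greedy policy is eventually never optimal. For $n$ types with unrelated step sizes, $\gamma^*=1/(n(1+2\rho))$. We also give a three-state MDP, with strongly conflicting and noisy rewards, on which drQ cycles under synchronous updates, either with unequal rates or with Adam. The same methods find the optimal policy when the rewards are summed.

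## 1 Introduction

A Q-value says how much an agent likes an action, but not why. Reward decomposition supplies the reasons by splitting the reward into meaningful types and learning a Q-function for each. For instance, a lander can report that firing its engine costs fuel but lowers the expected crash penalty. Juozapaitis et al. [6] built explanations from such trade-offs and supported them with a convergence theorem for the table-based learner drQ. Their theorem suggests that explanation is free: the decomposed agent learns whatever an ordinary Q-learner would.

This guarantee rests on all types using the same step size, because their sum then obeys the Q-learning recursion exactly. Implementations often break this assumption. The types may belong to separate agents [8, 13]. They may also be separate networks trained with Adam [7], as in the experiments of [6], which gives each type its own effective learning rate. Ordinary Q-learning tolerates a different step-size sequence for every entry of its table [14]. In this paper, we ask whether the decomposed table does too.

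We show that it does not, and we locate the boundary. The controlling quantity is part of the explanation itself: the *disadvantage* of an optimal action, divided by its action gap. Given a bound on this ratio and the relative learning rates, we obtain the critical discount for worst-case MDPs and update orders (Theorem 1). The threshold can be severe. At the discount 0.99 used in [6], a 3% difference between two rates is beyond it, even if both types have the same optimal policy.

In addition, we show that failure does not need an adversarial update order. For any two unequal rates, and also for Adam, there is a three-state MDP on which synchronous drQ is suboptimal almost all of the time (Theorem 2). This example needs strong conflict between the types, and with Adam it also uses reward noise. Without conflict, synchronous drQ converges for all fixed relative rates.

## 2 Reward Decomposition

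We consider a finite MDP with transition probabilities $P(s'|s,a)$ and discount $\gamma\in(0,1)$. Action sets may depend on the state, and terminal states have value zero. The reward is a bounded random vector with $n\ge2$ types and mean $\vec R(s,a)$. The agent maximizes the discounted sum of all types.

For $x,y\in\mathbb R^n$, write $\Sigma x=\sum_c x_c$, and write $x\circ y$ for the coordinatewise product. The all-ones vector is $\mathbf 1$, the unit vectors are $\mathbf 1_c$, and $\|\cdot\|$ is the maximum norm.

Fix an optimal policy $\pi^*$. Let $\vec Q^*(s,a)$ be its vector of component action values, and let $\vec V^*(s)=\vec Q^*(s,\pi^*(s))$. Following [6], the *reward difference explanation* for preferring $\pi^*(s)$ to $a$ is
$$\Delta(s,a)=\vec V^*(s)-\vec Q^*(s,a).$$
Its sum $\Sigma\Delta\ge0$ is the action gap. Its *disadvantage* $d(\Delta)=\sum_c\max(-\Delta_c,0)$ is the total size of the reasons against the optimal action.

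**Conflict.** The decomposition has *conflict at most* $\rho\in[0,\infty)$ if every $\Delta(s,a)$ lies in
$$\Gamma=\{\Delta\in\mathbb R^n: d(\Delta)\le\rho\,\Sigma\Delta\}.$$
This is a closed convex cone containing the nonnegative orthant. On it, $\|\Delta\|_1\le(1+2\rho)\Sigma\Delta$, so its nonzero elements have positive sum.

Conflict zero means that $\pi^*$ is optimal for each type separately. The conflict is finite whenever the optimal policy is unique. It is infinite only if tied optimal actions have different component values, in which case $\vec Q^*$ depends on the choice of $\pi^*$. We exclude that case.

## 3 RL with Separate Step Sizes

Algorithm 1 is drQ with one step size per type. The pair, the step sizes and the tie-breaking rule may depend on the past, and the sample is fresh. The *standard conditions* are that the step sizes applied to each entry $Q_c(s,a)$ almost surely have infinite sum and finite sum of squares. Pairs may be updated in any order.

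> **Algorithm 1: drQ with separate step sizes.** At each step $t$:
> 1. Choose a pair $(s,a)$ and step sizes $\alpha_{t,c}\in[0,1]$.
> 2. Sample $(\vec r,s')$, and let $a^+\in\arg\max_{a'}\Sigma\vec Q(s',a')$.
> 3. For each type $c$, set $Q_c(s,a)\leftarrow(1-\alpha_{t,c})Q_c(s,a)+\alpha_{t,c}\big(r_c+\gamma Q_c(s',a^+)\big)$.

**Two Regimes.** We describe each regime by kernels $k=(k_1,\dots,k_n)$ on $[0,\infty)$, each of integral one.

- In the *proportional* regime, $\alpha_{t,c}=\lambda_c\alpha_t$ for fixed rates $\lambda_c>0$. Here $k_c(u)=\lambda_ce^{-\lambda_cu}$, the weight that type $c$ gives to a target of age $u$.
- In the *independent* regime, the step sizes of different types are unrelated. Each type can then average a separate stretch of the past, so we let $k_c$ be the indicator of $[c-1,c)$.

**The Critical Discount.** Suppose the next state switches from an action with a unit loss in a slow type to one with a unit loss in a fast type. For a while, the fast type has registered the new loss and the slow type still remembers the old one. Their sum shows a loss greater than one, which can cause further wrong choices. The following series accounts for all such effects. Let
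$$\nu(w)=\max\{0,\ \rho\max_c w_c-(1+\rho)\min_c w_c\}.$$
Starting from $w_0=-\mathbf 1$, define functions of $u_1,u_2,\ldots\ge0$ by
$$\nu_j=\nu(w_{j-1}\circ k(u_j)),\qquad w_j=w_{j-1}\circ k(u_j)+\nu_j\mathbf 1 .$$
Finally, set
$$g_j=\int\nu_j\,du_1\cdots du_j,\qquad G(\gamma)=\sum_{j\ge1}g_j\gamma^j,\qquad \gamma^*=\sup\{\gamma\ge0:G(\gamma)<1\}.$$

**Theorem 1.** *Fix $\rho\ge0$ and either regime.*

*(a) If $\gamma<\gamma^*$, then on every MDP with conflict at most $\rho$, from any initial table and under the standard conditions, $\vec Q^t\to\vec Q^*$ almost surely.*

*(b) If $\gamma^*<\gamma<1$, then there is a deterministic MDP with a unique optimal policy and conflict at most $\rho$, and a run from the zero table satisfying the standard conditions, in which the greedy policy is suboptimal at every step after some time.*

The theorem does not decide the case $\gamma=\gamma^*$. The series can often be evaluated.

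**Corollary 1.** *In the independent regime, $\gamma^*=1/(n(1+2\rho))$. In the proportional regime, let $\bar k=\max_ck_c$, $\underline k=\min_ck_c$, and*
$$\mu=(1+\rho)\int\bar k-\rho\int\underline k-1 .$$
*Then $1+\mu\le1/\gamma^*\le1+3\mu$. If $\rho=0$, then $1/\gamma^*=\int\bar k$.*

Equal rates give $\gamma^*=1$, which recovers the theorem of [6] for finite conflict. With unequal rates, $\gamma^*\to0$ as $\rho\to\infty$. For two types with rate ratio $\kappa>1$,
$$\mu=(1+2\rho)(1-1/\kappa)\,\kappa^{-1/(\kappa-1)}.$$
Without conflict, $\kappa=2$ gives $\gamma^*=4/5$, and $\kappa=1.03$ gives $\gamma^*<0.99$.

*Proof of Corollary 1.* By the definition of $\nu$, every vector $w'=w+\nu(w)\mathbf 1$ satisfies
$$\min w'\ge\rho(\max w'-\min w')\ge0,\tag{1}$$
and the first inequality is an equality if $\nu(w)>0$. In particular, (1) holds for $w_j$ when $j\ge1$. Since the kernels integrate to one, each coordinate of $w_j$ integrates to $m_j=g_1+\dots+g_j-1$.

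In the independent regime, $\nu(-\mathbf 1_c)=1+\rho$ and $\nu(\mathbf 1_c)=\rho$. Hence $g_1=n(1+\rho)$ and $g_{j+1}=n\rho\,m_j$. Summing the resulting geometric series gives, for $\gamma(1+n\rho)<1$,
$$1-G(\gamma)=\frac{(1-\gamma)(1-\gamma n(1+2\rho))}{1-\gamma(1+n\rho)}.$$

In the proportional regime, $g_1=1+\mu$, which gives the lower bound. If $\rho=0$, then $\nu$ vanishes on nonnegative vectors, so $g_j=0$ for $j\ge2$.

For the upper bound, (1) gives $\nu(w_j\circ k)\le(1+\rho)(\bar k-\underline k)\min w_j$. The function $\lambda\mapsto\lambda e^{-\lambda u}$ is unimodal, so $\underline k$ is the minimum of the fastest and slowest kernels. Thus $\int\underline k+\int\bar k\ge2$, which implies $(1+\rho)\int(\bar k-\underline k)\le2\mu$. It follows that $g_{j+1}\le2\mu m_j$ and $m_j\le\mu(1+2\mu)^{j-1}$. For $\gamma(1+3\mu)<1$ we obtain
$$G(\gamma)\le\gamma(1+\mu)+\frac{2\mu^2\gamma^2}{1-\gamma(1+2\mu)}<1.\qquad\square$$

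**Related Work.** The drQ update comes from multi-agent RL [8], and Russell and Zimdars [13] analyzed an on-policy counterpart. Updates of the same form train successor features [2] and explanatory predictions [9]. Our convergence proof follows the limit-set approach to asynchronous Q-learning [5, 14], with convex sets of error vectors replacing intervals.

The closest negative results we know are those of Williams and Baird [16], who showed that asynchronous policy iteration can cycle. Bertsekas and Yu [3] modified that method to restore convergence. Proving necessity with an adversarial schedule goes back to Chazan and Miranker [4]. Recent work gives instability results for differential TD learning without local clocks [1] and for Adam with neural critics [11]. Adam can also fail through biased updates [12], but our example has a different cause: it fails because the types learn at different speeds. We know of no earlier threshold for decomposed Q-learning.

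## 4 Convergence and Failure

Let $e(s,a)=\vec Q(s,a)-\vec Q^*(s,a)$ be the error of the table, and let $\pi$ be its greedy policy. We say that state $s$ *reports*
$$v(s)=\vec Q(s,\pi(s))-\vec V^*(s)=e(s,\pi(s))-\Delta(s,\pi(s)).$$
Terminal states report zero. An update moves $e(s,a)$ toward $\gamma\sum_{s'}P(s'|s,a)v(s')$, plus martingale noise. Because $\pi$ is greedy,
$$\Sigma v(s)\ge\Sigma e(s,\pi^*(s)).\tag{2}$$

### 4.1 Reachable Errors

All sets below are nonempty, compact and convex, and $h_E(w)=\max_{x\in E}w\cdot x$. We need two operations.

The first describes the reports that a greedy choice can produce from errors in $E$:
$$D(E)=\{e-\Delta:\ e\in E,\ \Delta\in\Gamma,\ \Sigma(e-\Delta)\ge\min_{x\in E}\Sigma x\}.$$

The second describes averaging. Let $F(K)$ be the closure of the set of integrals $\int k(u)\circ v(u)\,du$, over step functions $v$ with values in $K$. Choosing maximizers on a fine partition gives
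$$h_{F(K)}(w)=\int h_K(w\circ k(u))\,du.\tag{3}$$
In the independent regime, $F(K)$ is the smallest coordinate box containing $K$.

Both operations preserve inclusion, contain their argument, and commute with translations and positive scalings. Also, $D(D(E))=D(E)$.

**Lemma 1.** *With $M=h_E(-\mathbf 1)$, we have $h_{D(E)}(w)=h_E(w+\nu(w)\mathbf 1)+\nu(w)M$.*

*Proof.* Write $\nu=\nu(w)$ and $w'=w+\nu\mathbf 1$. By (1), every $\Delta\in\Gamma$ satisfies
$$w'\cdot\Delta\ge(\min w')\Sigma\Delta-(\max w'-\min w')\,d(\Delta)\ge0.$$
So for $e-\Delta\in D(E)$,
$$w\cdot(e-\Delta)=w'\cdot(e-\Delta)-\nu\Sigma(e-\Delta)\le h_E(w')+\nu M.$$
For equality, let $e\in E$ maximize $w'\cdot e$. If $\nu=0$, take $\Delta=0$. Otherwise, let $i$ and $j$ index the smallest and largest coordinates of $w'$, and take
$$\Delta=(\Sigma e+M)\big((1+\rho)\mathbf 1_i-\rho\mathbf 1_j\big)\in\Gamma.$$
Then $\Sigma(e-\Delta)=-M$, and the equality case of (1) gives $w'\cdot\Delta=0$. $\square$

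Let $E_0$ be the segment from $0$ to $-\mathbf 1/n$, and let $E_J=F(D(E_{J-1}))$. Define $M_J=h_{E_J}(-\mathbf 1)$ and $U_J=h_{E_J}(\mathbf 1)$. Both are nonnegative, since $0\in E_J$.

The set $D(E_0)=\{-\Delta:\Delta\in\Gamma,\ \Sigma\Delta\le1\}$ has nonempty interior. If $x^+$ maximizes $\Sigma$ on a set $E$, and $\ell$ is the length of the interval $\Sigma E$, then
$$D(E)\supseteq x^++\ell D(E_0).\tag{4}$$

**Lemma 2.** *If $\gamma<\gamma^*$, then $\gamma^J(M_J+U_J)\to0$. If $\gamma>\gamma^*$, then $\gamma^JM_J$ is unbounded.*

*Proof.* Apply (3) and Lemma 1 repeatedly, starting from $w_0=-\mathbf 1$. For $J\ge1$,
$$M_J=\sum_{j=1}^Jg_jM_{J-j}+\int h_{E_0}(w_J)\,du_1\cdots du_J.$$
The last term is zero because $w_J\ge0$. Since $M_0=1$, it follows that
$$\sum_{J\ge0}\gamma^JM_J=\sum_{m\ge0}G(\gamma)^m .$$
This converges below $\gamma^*$, so there $\gamma^JM_J\to0$. It diverges at every discount above $\gamma^*$. Applying this to a discount between $\gamma^*$ and $\gamma$ proves the second claim.

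It remains to bound $U_J$. If all kernels are equal, neither operation increases the maximum of $\Sigma$, so $U_J=0$. Otherwise $M_1=g_1>1$, and (4) applied to $E_J$ gives
$$M_{J+1}\ge(U_J+M_J)M_1-U_J\ge(M_1-1)U_J.\qquad\square$$

### 4.2 Convergence Below the Threshold

*Proof of Theorem 1(a).* The table stays bounded, since updates are convex combinations and rewards are bounded. Let $E$ be the convex hull of $0$ and all limit points of all errors $e^t(s,a)$. By (2), every limit point of a report lies in $D(E)$. The expected report of the next state therefore approaches $D(E)$.

We use the following elementary fact. If $x_{t+1}=(1-\alpha_t)x_t+\zeta_t$, where $\alpha_t\in[0,1]$, $\sum\alpha_t=\infty$ and $\sum\zeta_t$ converges, then $x_t\to0$. The martingale noise, weighted by square-summable step sizes, has an almost surely convergent sum. Its contribution to each error thus vanishes.

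In the independent regime, each coordinate of $e(s,a)$ is asymptotically an average of $\gamma$ times that coordinate of the expected reports. Its limit points therefore lie in the box $\gamma F(D(E))$.

In the proportional regime, give the pair $(s,a)$ a clock that advances by $\alpha_t$ at each of its updates. Compare its error with the solution of
$$\dot{\tilde e}_c=\lambda_c(\gamma\bar v_c-\tilde e_c),\tag{5}$$
where $\bar v$ is the expected report, held constant during each update. The discretization errors are $O(\alpha_t^2)$ and hence summable, so $e-\tilde e\to0$. At clock time $\tau$,
$$\tilde e(\tau)=\gamma\int_0^\tau k(u)\circ\bar v(\tau-u)\,du+o(1).$$
The limit points again lie in $\gamma F(D(E))$.

In both regimes, we have shown that $E\subseteq\gamma F(D(E))$. Choose $x$ and $\ell>0$ with $E\subseteq x+\ell D(E_0)$. Iterating gives $E\subseteq\gamma^J(x+\ell E_J)$ for all $J\ge1$. By Lemma 2, $\Sigma$ vanishes on $E$.

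Nonzero elements of $\Gamma$ have positive sum, so $D(E)=E$ and $E\subseteq\gamma F(E)$. The operation $F$ does not increase the maximum norm. Hence $E=\{0\}$. $\square$

### 4.3 Failure Above the Threshold

We first build a chain of states that amplifies errors, and then connect two chains so that each restarts the other.

To specify a deterministic MDP, we choose the successors $s'$, the vectors $\vec V^*(s)$, and vectors $\Delta(s,a)\in\Gamma$, exactly one of which is zero at each state. The rewards
$$\vec R(s,a)=\vec V^*(s)-\Delta(s,a)-\gamma\vec V^*(s')$$
realize these choices, with a unique optimal policy.

The $m$th update of an entry uses step size $\lambda_c\alpha_m$, or $\alpha_m$ in the independent regime. Here $\sum\alpha_m=\infty$, $\sum\alpha_m^2<\infty$, and $\sup\alpha_m$ is chosen small after the MDP is fixed. The standard conditions then hold if every entry is updated infinitely often.

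Since $\gamma^*<1$, we may number the types so that $k_1\ne k_2$. Let $K_0$ be the segment from $-\mathbf 1_1$ to $-\mathbf 1_2$, and let $K_j=D(\gamma F(K_{j-1}))$. We have $\Sigma=-1$ on $K_0$, whereas
$$h_{F(K_0)}(-\mathbf 1)=\int\max(k_1,k_2)>1.$$
So $\Sigma$ is nonconstant on $F(K_0)$, and therefore on every $F(K_j)$.

**Lemma 3 (Amplifier).** *For every $J\ge0$ and $\eta>0$ there are $\eta_0>0$ and a chain of states above a base state $s_0$, in which all actions of $s_j$ lead to $s_{j-1}$ for $1\le j\le J$, with the following property. Each $x\in K_J$ has a finite list $x_1,\dots,x_N\in K_0$ such that, for any offset $o$:*

*If $s_0$ reports $x_1+o,\dots,x_N+o$ in turn, each to within $\eta_0$, then interleaved updates of the chain make $s_J$ report $x+\gamma^Jo$ to within $\eta$.*

*This holds for any starting values in the chain, given a bound on the table and small enough step sizes. Every entry of $s_1,\dots,s_J$ is updated.*

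*Proof.* The case $J=0$ is trivial. For $J\ge1$, let $E=\gamma F(K_{J-1})$, and let $e^-$ minimize $\Sigma$ on $E$. Points with sum greater than $\Sigma e^-$ are dense in $K_J=D(E)$. Choose a finite $\eta/2$-net of such points, and write each as $e-\Delta$ with $e\in E$ and $\Delta\in\Gamma$. Give $s_J$ one action for each distinct $\Delta$ that occurs, including $\Delta=0$.

To report a net point $e-\Delta$, set the error of its action to $e+\gamma^Jo$. Set the errors of all other actions to $e^-+\gamma^Jo$. The chosen action is then greedy by a positive margin that does not depend on $o$. It therefore suffices to set finitely many errors to some fixed positive precision.

By induction, we can make $s_{J-1}$ report any requested point of $K_{J-1}+\gamma^{J-1}o$ as precisely as needed. Entries of $s_J$ are left untouched while this is done. Approximate the desired point of $E$ by $\gamma\int k(u)\circ v(u)\,du$ for a step function $v$.

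In the proportional regime, request the values of $v$ in order of decreasing $u$. For the first value, update the pair until its old error is forgotten. For each later value, update it for clock time equal to the length of that piece. As $\sup\alpha_m\to0$, the result approaches the desired integral plus $\gamma^Jo$.

In the independent regime, treat one type at a time. Request a point with the required coordinate, and update only that type until its old error is forgotten.

The number of requests does not depend on the starting values. Concatenating their lists completes the induction. $\square$

*Proof of Theorem 1(b).* By (4), $K_1\supseteq x^++\ell D(E_0)$ for some $\|x^+\|\le1$ and $\ell>0$. Hence
$$K_J\supseteq\gamma^{J-1}\big(x^++\ell D(E_{J-1})\big).$$
By Lemma 2, we can choose $J\ge2$ with $\gamma^J\le1/2$ such that $K_J$ contains points $x_H$ and $x_L$ satisfying
$$\|x_H\|\le1,\qquad\gamma(\Sigma x_L+3n)<-4n-3.$$
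Call a report $v$ *high* if $\|v\|\le4$, and *low* if $\gamma\Sigma v<-4n-3$. Apply Lemma 3 with $\eta=1$. For any offset $\|o\|\le4$, the list for $x_H$ produces a high report and the list for $x_L$ produces a low report. Let $x_1,\dots,x_N$ be these two lists concatenated.

**The tape.** The base state will play this list. Give it an optimal action, numbered $0$, and actions $l=1,\dots,N$ with
$$\Delta_l=-(1+l\zeta)x_l,\qquad 0<N\zeta\le\min(1,\eta_0/2).$$
These vectors are nonnegative, so they lie in $\Gamma$. Their sums increase with $l$. All actions of the tape lead to one *source* state.

To *charge* the tape, hold the source at a high report $v$, and update every action until its error is within $\zeta/(3n)$ of $o=\gamma v$. To *discharge* an action, hold the source at a low report, and update the action until its error has sum less than $\Sigma o-3$.

Charged actions are ranked by their numbers, with the smallest number best, and every charged action beats every discharged one. After actions $0,\dots,l-1$ are discharged, the tape thus reports $x_l+o$ to within $\eta_0$. Action $N$ is never discharged.

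**The loop.** Take two copies, A and B, of the tape with its chain. The source of each tape is the top of the other chain. Suppose tape A is charged and top B is low. Keeping top B fixed, do the following.

1. Play the first part of tape A, making top A high.
2. Charge tape B.
3. Play the rest of tape A, making top A low.

Tape B is now charged and top A is low, so we can exchange the copies and repeat forever. Every entry is updated in each full cycle. A tape prefers a suboptimal action from the discharge of action $0$ until its next charging. While it is being charged, the other tape prefers a suboptimal action. The greedy policy is therefore never optimal after the first discharge.

**Starting from zero.** We use the correspondence between shaping and initialization [15]. Set $\vec V^*=L\mathbf 1$ at the state just below top B, with $L$ large, and $\vec V^*=0$ elsewhere. With the zero table, every state reports $-\vec V^*$. Top B is high, so we can charge tape A. We then update all actions of top B until their errors are close to $-\gamma L\mathbf 1$. This makes top B low and starts the loop. $\square$

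## 5 Case Study: Synchronous Updates and Adam

The preceding construction chooses its update order carefully. We now consider *synchronous* updates, in which every pair receives one fresh sample at every step. In this setting, failure with fixed relative rates requires conflict.

**Proposition 1.** *With conflict zero, synchronous drQ with step sizes $\lambda_c\alpha_t$ converges almost surely under the standard conditions, for all rates and all $\gamma<1$.*

*Proof.* All pairs now share the clock in (5), and $e-\tilde e\to0$ as before. Since $\Delta\ge0$, the limit superior of the largest positive error coordinate is at most $\gamma$ times itself. Hence every coordinate of $\tilde e$ is at most $o(1)$.

Let $P^*$ be the transition matrix on pairs under $\pi^*$. Define $f=\sum_c\tilde e_c/\lambda_c$, and let the positive row vector $b$ be the sum of the rows of $(I-\gamma P^*)^{-1}$. By (2) and (5),
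$$\dot f\ge-(I-\gamma P^*)\Sigma\tilde e-o(1).$$
Multiplying by $b$ gives, for some constant $C>0$,
$$\tfrac{d}{d\tau}\,bf\ge\|\tilde e\|_1-o(1)\ge-C\,bf-o(1).$$
Thus $\liminf bf\ge0$. Together with the coordinatewise upper bound, this gives $\tilde e\to0$. $\square$

With conflict, even three states are enough for failure. We allow targets to be computed from a copy of the table that is refreshed every $K$ steps. The case $K=1$ is drQ. With Adam applied to each entry, this is a full-batch, table-based version of the drDQN algorithm of [6].

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\lambda>1$ and $\delta\in(0,1)$. There is an MDP with three nonterminal states, two reward types, a unique optimal policy and action gaps equal to one, with the following property. Train synchronously from the zero table, with any fixed $K$, using either*

*(i) step sizes $\lambda\alpha_t$ and $\alpha_t$ for the two types, or*

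*(ii) Adam with learning rate $\alpha_t$ for both types, and any $\beta_1\in[0,1)$, $\beta_2\in[1/2,1)$ and $\epsilon\in[0,1]$.*

*Let $\alpha_t$ be deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2$ small enough given these choices. Then, with probability at least $1-\delta$, the greedy policy changes infinitely often and*
$$\liminf_{N\to\infty}\frac{\sum_{t\le N}\alpha_t\,\mathbb 1[\pi_t\ne\pi^*]}{\sum_{t\le N}\alpha_t}\ge1-\delta.$$
*If the summed reward is instead learned in one table, with step size $\alpha_t$ or with Adam, then with probability at least $1-\delta$ the greedy policy is eventually always optimal.*

### 5.1 The Environment

States $s_1$ and $s_2$ have actions *stop* and *go*. Stopping ends the episode with mean reward zero. Going leads to the other of these two states with probability $p$. Otherwise, it leads from $s_1$ to $s_3$, and from $s_2$ to termination. State $s_3$ has one action, which terminates. The remaining mean rewards are
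$$\vec R(s_3)=(W,-W),\qquad \vec R(s_2,\text{go})=(-W,W-1),$$
$$\vec R(s_1,\text{go})=(-W,W-1)-\gamma(1-p)(W,-W).$$
The total mean reward is $-1$ for going and zero otherwise, so stopping is optimal.

Let $(\lambda_1,\lambda_2)=(\lambda,1)$. Every reward of type $c$ also contains noise $\sigma_c\xi$, where $\sigma_c=\sigma/\lambda_c$ and $\xi$ is a fresh uniform sign shared by the two types. Adam converts these noise levels into learning rates, as the next lemma shows.

**Lemma 4.** *Fix the mean rewards and $\eta>0$. If $\sigma$ is large enough, and then $\sum\alpha_t^2$ is small enough, the following holds with probability at least $1-\delta$. The current and target tables stay forever within $\eta$ of the solution of*
$$\dot q_c=\lambda_c(R_c+\gamma P^\pi q_c-q_c),\qquad q(0)=0.\tag{6}$$
*Here $P^\pi$ is the transition matrix on pairs under the greedy policy of the actual target table. Step $t$ takes time proportional to $\alpha_t$. The choice of $\sigma$ does not depend on $K$ or on Adam's parameters. The same holds for a single table with two-point symmetric noise.*

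*Proof.* Solutions of (6) have a bound depending only on the mean rewards and $\gamma$. Stop the run if it exceeds this bound by one. Before then, the TD error of an entry is $\sigma_c\xi_t+\psi_t$. Here $\psi_t=O(1)$, and $\xi_t$ is independent of $\psi_t$ and of the past.

Let $A_k$ and $B_k$, for $0\le k<t$, be Adam's bias-corrected geometric weights. Each family sums to one. Adam's update direction is
$$\frac{\sum_kA_k(\sigma_c\xi_{t-k}+\psi_{t-k})}{\sqrt{\sum_kB_k(\sigma_c\xi_{t-k}+\psi_{t-k})^2}+\epsilon}.$$
Expanding the denominator, this equals
$$\frac{\sigma_c}{\sigma_c+\epsilon}\sum_kA_k\xi_{t-k}+\frac1{\sigma_c}\Big(\sum_kA_k\psi_{t-k}-\sum_{k,l}A_kB_l\,\xi_{t-k}\xi_{t-l}\psi_{t-l}\Big)+O(\sigma^{-2}).$$
The remainder is uniform in Adam's parameters.

Multiply by $\alpha_t$ and sum over $t$. Each term of the first sum gives a martingale. So does each term with $k\ne l$ in the double sum, because its later sign is fresh. By Doob's inequality and the summability of the weights, the largest partial sum of all these terms tends to zero in probability as $\sum\alpha_t^2\to0$.

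The remaining terms are $\sigma_c^{-1}\sum_kA_k(1-B_k)\psi_{t-k}$. The weights decay and converge geometrically, and $\alpha_t$ is nonincreasing. Shifting indices therefore replaces these terms by $\omega\psi_t/\sigma_c$, changing every weighted partial sum by $O(\alpha_1)$. Here
$$\omega=1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\ge\frac12 .$$

Let step $t$ take time $\tau_t=\omega\alpha_t/\sigma$ in case (ii), and $\tau_t=\alpha_t$ in case (i). In both cases, replace $\psi_t$ by its conditional mean, which adds another martingale. The lag of the target table is $O(K\alpha_1)$. The difference $X=Q_c-q_c$ then satisfies
$$X_t=X_{t-1}+\tau_t\lambda_c\big((\gamma P^\pi-I)X_{t-1}+b_t\big)+\zeta_t .$$
The terms $\zeta_t$ collect the martingale, index-shift and discretization errors. Their partial sums $Z_t$ are uniformly small with probability at least $1-\delta$. The bias $b_t$ is uniformly small once $\sigma$ is large and $\alpha_1$ is small.

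Applying the maximum-norm contraction to $X_t-Z_t$ gives
$$\sup_t\|X_t\|\le\sup_t\|Z_t\|+\frac{\sup_t\|b_t\|+2\sup_t\|Z_t\|}{1-\gamma}.$$
This can be made smaller than $\min(\eta/2,1)$, so the run is never stopped. $\square$

### 5.2 The Cycle

While one state prefers to go, the other learns a fast loss and a slow gain. When the first state stops, the loss is forgotten sooner than the gain, so the second state starts to go. The same rebound mechanism is known for pairs of mutually inhibiting neurons [10].

For $\{i,j\}=\{1,2\}$ and measurable signals $I_j(\tau)\in\{0,1\}$, consider
$$\dot x_i=\lambda(I_j-x_i),\qquad\dot y_i=I_j-y_i,\qquad z_i=y_i-x_i,$$
with $x_i\in[0,1]$ and $y_i\ge0$. Note that
$$\dot z_i=(\lambda-1)(x_i-I_j)-z_i.\tag{7}$$
Let $u_*=\ln\lambda/(\lambda-1)<1$. The kernels $k_1(u)=\lambda e^{-\lambda u}$ and $k_2(u)=e^{-u}$ satisfy $k_1>k_2$ on $[0,u_*)$.

**Lemma 5.** *Let $\theta>0$ be small enough and let $\theta_-=\theta e^{-u_*/4}$. Suppose $I_i=1$ whenever $z_i>\theta$, and $I_i=0$ whenever $z_i<\theta_-$. Suppose also that at time zero*
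$$z_1>\theta,\qquad z_2<\theta_-,\qquad y_1\ge1/4.\tag{8}$$
*Then $z_1>\theta$ and $z_2<\theta_-$ persist for a finite time $T\ge\ln(1/\theta)-O(1)$. At time $T+u_*$, condition (8) holds with the indices exchanged.*

*Proof.* Constants in this proof depend only on $\lambda$. Let $T$ be the first time at which $z_1=\theta$. Before then $I_1=1$, so (7) keeps $z_2$ below $\theta_-$. Hence $I_2=0$, the variables $x_1$ and $y_1$ decay freely, and $T$ is finite.

The left derivative of $z_1$ at $T$ is nonpositive, so $(\lambda-1)x_1(T)\le\theta$. Thus $y_1(T)=O(\theta)$ and $e^{-T}\le4y_1(T)=O(\theta)$. It follows that $x_1(T)\le e^{-\lambda T}=o(\theta)$, and so $y_1(T)=(1+o(1))\theta$.

For $0\le u\le u_*$, any input from $I_2$ after time $T$ contributes nonpositively to $z_1(T+u)$, since $k_1\ge k_2$ on this range. Therefore $z_1(T+u)\le y_1(T)e^{-u}$. For $u\in[u_*/3,u_*]$ this is below $\theta_-$, so $I_1=0$ there.

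The quantities $1-x_2$ and $1-y_2$ obey the same equations with input $1-I_1$. Also, $1-x_2(T)\ge0$ and $1-y_2(T)\le e^{-T}$. Consequently,
$$z_2(T+u_*)\ge\int_0^{2u_*/3}(k_1-k_2)-e^{-T}>\theta .$$
Finally, $y_2(T+u_*)\ge(1-e^{-T})e^{-1}\ge1/4$. $\square$

*Proof of Theorem 2.* Choose $\theta<1$ so that Lemma 5 holds with $T\ge1/\delta$. Set $\theta_0=(\theta+\theta_-)/2$ and $W=1/(\gamma p\theta_0)$. We will take $p$ small.

Let $I_i$ indicate that the target table prefers to go at $s_i$, and start $x_i,y_i$ at zero. In (6), the stop entries stay at zero and $q_c(s_3)=R_c(s_3)(1-e^{-\lambda_c\tau})$.

Variation of constants shows that both go entries are
$$(-W,W-1)+O\big(Wp+W(1+\tau)e^{-\tau}\big).$$
Substituting this estimate once into the feedback term $\gamma pI_jq_c(s_j,\text{go})$ gives
$$\theta_0\,\Sigma q(s_i,\text{go})=y_i-x_i-\theta_0+\mathbb 1[i=1]\frac{1-p}{p}\tau e^{-\tau}+O\Big(p+\frac{e^{-\tau}}p+(1+\tau)^2e^{-\tau}\Big).\tag{9}$$
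The term for $i=1$ is the slow transient inherited from $s_3$. The constants depend only on $\gamma,\lambda,\theta$.

Fix $L$ with $e^{-\lambda L}<\theta_-$. Let $\tau_0>1$ solve $(1-p)\tau_0e^{-\tau_0}=3p$, so that $\tau_0\to\infty$ as $p\to0$. Uniformly over $\tau\ge\tau_0-L$, the remainder in (9) is $o(1)$ and the transient is $3e^{-(\tau-\tau_0)}+o(1)$.

Add $3e^{-(\tau-\tau_0)}$ to $y_1$, which leaves its differential equation unchanged. Then
$$\theta_0\,\Sigma q(s_i,\text{go})=z_i-\theta_0+o(1).$$
Fix $p$ small and apply Lemma 4 with small $\eta$. From time $\tau_0-L$ on, both tables prefer to go when $z_i>\theta$ and to stop when $z_i<\theta_-$.

On $[\tau_0-L,\tau_0]$ we have $z_1\ge2$, so $I_1=1$. Hence $z_2(\tau_0)\le1-x_2(\tau_0)<\theta_-$, and (8) holds at $\tau_0$. Lemma 5 now applies repeatedly. The two states take turns preferring to go, for periods of length at least $1/\delta$, separated by intervals of length less than one. This proves the claims about drQ.

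For the summed reward, the noise is $(\sigma_1+\sigma_2)\xi$, so Lemma 4 applies again. In (6), the stop entries are zero and the go entries are at most $-(1-e^{-\tau})$. With $\eta<1/4$, stopping is greedy at both states for all $\tau\ge1$. $\square$

## 6 Summary

Decomposing a reward for explanation can change what an agent learns, even with a table and the standard step-size conditions. For finite conflict and worst-case update orders, we found the critical discount separating convergence from permanent suboptimality. It depends only on the relative learning rates and on the disadvantage of optimal actions relative to their gaps. We also showed that strongly conflicting types can cycle under synchronous updates, including with Adam.

The negative results are worst-case constructions, and they do not say how often these failures occur with neural networks. They do suggest two safeguards: share one step size across the types, or select the bootstrap action with an additional undecomposed Q-function. The behavior at $\gamma=\gamma^*$ and the exact threshold under synchronous updates remain open.
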